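# An Exact Test for Concave Competitive Ratios in Unbounded One-Way Trading with Many Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unbounded one-way trading, a seller with no prior bound on the prices serves buyers who arrive online. The competitive ratio is then a function $g(r^*)$ of the ratio $r^*$ between the highest and the lowest price in the input. For one product, the attainable functions $g$ are known. We consider any number of products, where each buyer quotes prices for several products and takes at most one. This is online edge-weighted bipartite matching without free disposal.

Let $g:[0,\infty)\to[1,\infty)$ be concave. We prove that a randomized algorithm with competitive ratio $g(r^*)$ for every number of products exists if and only if
$$\int_1^\infty\frac{dr}{r^2g(r)}+\exp\left(\int_1^\infty\frac{(r-1)\,dr}{r^2g(r)}-1\right)\le 1 .$$
The algorithm sells indivisible units and knows neither an upper nor a lower bound on the prices. We do not bound its running time. The lower bound holds even for divisible products and a known lowest price. Reserve prices drawn in advance, which are optimal for one product and for known price sets, attain no function that meets this test with equality. For nondecreasing functions that are not concave, we determine the attainable ratios to within an additive 1.

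## 1 Introduction

In the *one-way trading problem* of El-Yaniv *et al.* [7], a seller disposes of a product at prices that are revealed one at a time. Chin, Fu, Jiang, Ting and Zhang [3] studied the *unbounded* version. There the seller is told nothing about the range of the prices, and his guarantee depends on the range that actually occurs. Most sellers, however, have more than one product. An airline has several flights on a route, and a customer would pay a different fare for each. The seller must then decide which product to sell as well as whether to sell.

Formally, the seller has $n$ products, with one unit of each. Buyers $1,2,\dots,T$ arrive in order, and $T$ is unknown. Buyer $i$ names a nonempty set of products and quotes a price $p_{ij}>0$ for each product $j$ in it. The seller immediately and irrevocably sells him at most one of these products that is still unsold, at the quoted price. Let $\mathrm{OPT}$ be the best offline revenue, and let $r^*=\max p_{ij}/\min p_{ij}$. For a nondecreasing function $g:[1,\infty)\to[1,\infty)$, a randomized algorithm is *$g$-competitive* if its revenue $\mathrm{ALG}$ satisfies
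$$\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}/g(r^*)$$
for every $n$ and every input fixed in advance. There is no single best $g$, because stock used to do well for small $r^*$ is missing when $r^*$ turns out to be large. The problem is to describe the set of attainable functions.

**Previous results.**
For one product, Chin *et al.* [3] obtained the ratio $O(\log r^*\log^{(2)}r^*\cdots(\log^{(h)}r^*)^{1+\epsilon})$ for all fixed $h$ and $\epsilon>0$, and showed that $\epsilon=0$ is impossible. They measure $r^*$ from the first price, since with one product lower prices can be ignored. The exact condition for one product appears, in the language of lookback options, in Dawid *et al.* [4, Proposition 2.1 and Corollary 5.4]:
$$\int_1^\infty\Big(\sup_{1\le x\le r}\frac{x}{g(x)}\Big)\frac{dr}{r^2}\le1. \tag{1}$$
Every such $g$ is attained by drawing a random reserve price in advance.

For many products and equal prices, the Ranking algorithm of Karp, Vazirani and Vazirani [10] earns the optimal fraction $1-1/e$ of $\mathrm{OPT}$. Aggarwal *et al.* [1] extended this to one price per product. Ma and Simchi-Levi [12] found the optimal fraction when the set of possible prices is known. For the interval $[1,M]$ it is the root $c$ of
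$$c\ln M+\ln\frac1{1-c}=1, \tag{2}$$
and it is again attained by random reserve prices drawn in advance. Sun *et al.* [13] treat divisible products with concave revenues and known price bounds.

With arbitrary prices, constant ratios become possible if the seller may revoke sales [8, 9]. Without this option, choosing a random price class [2, 11] gives the right order of growth but loses a constant factor. To our knowledge, no exact result was known for many products and unbounded prices.

**Our Contribution.**
Throughout the paper we write
$$c(r)=\frac1{g(r)},\qquad c_1=c(1),\qquad \bar c=\int_1^\infty\frac{c(r)}{r^2}\,dr,\qquad J=\int_1^\infty\frac{(r-1)c(r)}{r^2}\,dr .$$
The test in the abstract then reads
$$J+\ln\frac1{1-\bar c}\le1. \tag{3}$$
It has the form of (2), with the two occurrences of $c$ replaced by two different weighted integrals.

We call $g$ *concave* if it is the restriction of a concave function from $[0,\infty)$ to $[1,\infty)$. Equivalently, $g$ is concave on $[1,\infty)$ and its right derivative satisfies $g'(1)\le g(1)-1$. We prove the following.

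- **An exact test.** A concave $g$ is attainable if and only if it satisfies (3) (Theorems 1 and 3). The condition is necessary for every nondecreasing $g$. The same test governs deterministic algorithms for divisible products with arbitrary stocks and buyers' quotas (Corollary 1).
- **Reserve prices are not optimal.** An algorithm that draws identically distributed reserve prices in advance must satisfy a strictly stronger inequality. It therefore attains no $g$ for which (3) is tight (Theorem 4).
- **Arbitrary functions.** For every nondecreasing $g$, condition (1) is necessary for attaining $g$ and sufficient for attaining $g+1$ (Theorems 2 and 3).

For example, let $q:[0,\infty)\to[0,\infty)$ be concave with $\int_1^\infty dr/(rq(r))<\infty$. The iterated-logarithm functions of [3] qualify after a shift of their argument. Then (3) gives the smallest $k$ for which $1+kq(r^*)$ is attainable. For $q(r)=\sqrt r$ the answer is $k\approx1.642$, compared with $k\approx1.541$ for one product, while reserve prices need $k>1.65$.

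The last gap is numerically small, but closing it requires a new kind of algorithm. A single high price relaxes the guarantee on the whole input, including sales of unrelated products, and an optimal seller must use this. Our algorithm gives each product a list price and a discount price, and one balance shared by all products decides when discounts are offered. The analysis builds on the randomized primal–dual method of Devanur, Jain and Kleinberg [5] and its interpretation by prices [6, 12]. The new ingredients are the joint law of the two prices, the shared balance, and a dual solution that changes its form at the last moment the balance restricts the discounts.

## 2 Upper bound

To explain the main ideas, suppose that the lowest price is 1. Each product receives a random asking price, and a buyer gets the product for which his quote exceeds the asking price by the most. We make three observations.

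- To earn a fraction $\kappa$ of $\mathrm{OPT}$ when all quotes are 1, Ranking makes each product *cheap*, with asking price below 1, with probability $\ln\frac1{1-\kappa}$.
- To earn a further $(r-1)c(r)$ from a product whose quotes climb to $r$, for every $r$, we *reserve* it at a random list price $t\ge1$. This uses probability $J$.
- Taking $\kappa=c_1$ would be safe, but (3) leaves room only for $\kappa=\bar c<c_1$. We make up the difference by selling some reserved products below their list prices. Such a sale hurts only if $r^*$ later reaches $t$, and by then the required fraction has dropped from $c_1$ to $c(t)$.

Until the end of the proof of Theorem 1, let $g$ be concave and satisfy (3). Since $\ln\frac1{1-\bar c}\ge\bar c$, we have
$$\int_1^\infty\frac{c(r)}r\,dr=J+\bar c\le1. \tag{4}$$
Hence $c(r)\to0$, and by concavity the right derivative $g'$ is positive everywhere. Define
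$$\theta(t)=-c'(t)=\frac{g'(t)}{g(t)^2},\qquad \beta(t)=\frac{g(t)}{g'(t)}-t+1,\qquad \sigma=\frac{1-c_1}{1-\bar c}.$$

**Lemma 1.**

(a) *The function $\beta$ is nondecreasing and right-continuous, and $\beta(1)\ge1/(1-c_1)$.*

(b) *For $z\ge1$, we have $\int_z^\infty\theta(t)\,dt=c(z)$ and $\int_1^z\beta(t)\theta(t)\,dt=(z-1)c(z)$.*

(c) *$\int_1^\infty\theta(t)\,dt/t=c_1-\bar c$ and $\int_1^\infty\beta(t)\theta(t)\,dt/t=J$.*

(d) *$c_1\le\sigma\le1$.*

*Proof.* (a) For $t<x$, concavity gives $g(x)\ge g(t)+g'(x)(x-t)$ and $g'(x)\le g'(t)$. Therefore
$$\frac{g(x)}{g'(x)}-x\ge\frac{g(t)}{g'(x)}-t\ge\frac{g(t)}{g'(t)}-t .$$
The right derivative of a concave function is right-continuous. The bound on $\beta(1)$ restates $g'(1)\le g(1)-1$.

(b) The function $c$ is locally Lipschitz and tends to 0, and $\beta\theta$ is the right derivative of $(t-1)c(t)$.

(c) Integrate by parts, using (b).

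(d) We have $\sigma\le1$ because $\bar c\le c_1$. The tangent at 1 gives $g(r)\le1+(g(1)-1)r$ for $r\ge1$. So by (4),
$$1=\int_1^\infty\frac{g(r)c(r)}{r^2}\,dr\le\bar c+g(1)-1 .$$
Thus $1-\bar c\le(1-c_1)/c_1$, which says that $\sigma\ge c_1$. □

**Definition 1.** Let $d\beta$ be the measure on $[1,\infty)$ that gives mass $\beta(t)$ to $[1,t]$. In particular, it has an atom of mass $\beta(1)$ at 1. A *label* is a random pair $(s,t)$, consisting of a discount price $s$ and a list price $t$. There are three kinds.

- *Cheap:* $s=t\in[1-\bar c,1)$, with density $1/t$.
- *Reserved:* $1\le s\le t<\infty$, with law $d\beta(s)\,\theta(t)\,dt/t$.
- *Withheld:* $s=t=\infty$, with the remaining probability.

The first two kinds have total probability $\ln\frac1{1-\bar c}+J$, so (3) says exactly that this distribution exists. By Lemma 1,
$$\mathbb E[t;\ \text{cheap},\ t<z]\ge\min(z,1)-1+\bar c\quad\text{for every real }z, \tag{5}$$
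$$\mathbb E[t;\ \text{reserved},\ t<z]=(z-1)c(z)\quad\text{for }z\ge1, \tag{6}$$
$$\Pr[\text{reserved},\ s=1]=\beta(1)(c_1-\bar c)\ge\frac{c_1-\bar c}{1-c_1}. \tag{7}$$

We refer to the arrival of buyer $i$ as *round $i$*. Let $m_i$ be the lowest quote in rounds $1,\dots,i$, and let $r_i$ be the highest of these quotes divided by $m_i$. Labels are read as multiples of $m_i$.

A sale at price $p$ in round $i$ *contributes* $p$ if the product is cheap, and $p-m_it$ if it is reserved with list price $t$. The *balance* $S_i$ is the expected total contribution of rounds $1,\dots,i$, and $S_0=0$. The expectation is over all labels and coins of the algorithm below. It is not conditioned on their actual outcomes.

> **Algorithm 1: Selling with discounts**
>
> Draw an independent label $(s_j,t_j)$ for every product $j$.
>
> **for** each buyer $i$ **do**
> 1. Let $\gamma_i$ be the largest number in $[0,1]$ for which steps 2 and 3 give $S_i\ge0$.
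> 2. With probability $\gamma_i$, independently, declare a *discount round* and set the *ask* of each product $j$ to $m_is_j$. Otherwise set it to $m_it_j$.
> 3. Among the unsold products named by the buyer, find one that maximizes the *surplus*, which is $p_{ij}$ minus the ask. Break ties by index. If this surplus is nonnegative, sell the product at price $p_{ij}$.

The algorithm is well defined. A reserved product can be sold by round $i$ only if $s\le r_i$, and $\mathbb E[t;\text{ reserved},\,s\le r_i]\le\beta(r_i)c_1$. So $S_i$ is finite. It is an affine function of $\gamma_i$, and the choice $\gamma_i=0$ gives $S_i\ge S_{i-1}\ge0$. Hence $\gamma_i$ exists and depends only on the first $i$ buyers. Moreover, $\gamma_i<1$ implies $S_i=0$.

Fix an input, and with it the numbers $m_i$ and $\gamma_i$. The next lemma is the usual comparison argument for Ranking [5, 10]. Fix a product $j$, all coins, and all labels except that of $j$. The *reference run* is the run in which $j$ is withheld.

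**Lemma 2.** *For every label of $j$, the following hold.*

(a) *A buyer who buys in the reference run also buys in the actual run, with at least the same surplus.*

(b) *Product $j$ is sold in the first round, if any, in which step 3 would prefer it to the outcome of that round in the reference run.*

(c) *Suppose that buyer $i$ names $j$. Let $m_iU$ be his surplus in the reference run, with $U=0$ if he buys nothing, and put $z=p_{ij}/m_i-U$. If the ask of $j$ in round $i$ is less than $m_iz$, then $j$ is sold by round $i$. If he buys nothing in the reference run, an ask equal to $m_iz$ also suffices.*

*Proof.* We claim that every product other than $j$ that is unsold in the reference run is unsold in the actual run. Suppose this holds before some round, and the actual run then sells a product $j'\ne j$ that is available in both runs. Then $j'$ is also the best choice in the reference run, so the claim is preserved. This gives (a). The two runs coincide until $j$ is sold, which gives (b). Part (c) follows from (b). □

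Let $\tau$ be the last round with $\gamma_\tau<1$, or 0 if there is none. It is determined by the input, and $S_\tau=0$. Call rounds $1,\dots,\tau$ *early* and the others *late*. Every late round is a discount round.

We now define a random nonnegative dual solution. If product $j$, with list price $t$ and current ask $a$, is sold to buyer $i$ at price $p$, set

| Sale | $u_i$ | $v_j$ |
|---|---|---|
| early, $j$ cheap | $(p-a)/\bar c$ | $a/\bar c$ |
| early, $j$ reserved | $(p-a)/\bar c$ | $0$ |
| late | $(p-\sigma a)/c_1$ | $\sigma a/c_1$ |

If $j$ is reserved and $t\le r^*$, the sale also has a *credit* $m_it$, and we set $v'_j=m_it/c(r^*)$. All other credits and variables are 0.

**Lemma 3.** $\ \mathbb E[\mathrm{ALG}]\ge c(r^*)\,\mathbb E\big[\sum_iu_i+\sum_j(v_j+v'_j)\big]$.

*Proof.* The credits add up to $c(r^*)\sum_jv'_j$. It therefore suffices to prove the following, separately for early and for late sales: the expected revenue minus credits is at least $c(r^*)$ times the expected sum of their variables $u_i+v_j$.

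Let $q_{ij}(s,t)$ be the probability that round $i$ is a discount round and $j$ is sold in it, given that $j$ has the reserved label $(s,t)$. Raising $t$ raises the ask of $j$ only outside discount rounds. So by Lemma 2(b), $q_{ij}$ is nondecreasing in $t$. In a round $k\le i$, no ask above $m_kr_i$ is accepted. So $q_{ij}$ vanishes for $s>r_i$, and it does not depend on $t$ for $t>r_i$. Consequently
$$b_i(t)=m_i\sum_j\int_{[1,t]}q_{ij}(s,t)\,d\beta(s)$$
is nondecreasing, and is a finite constant on $(r_i,\infty)$. By Definition 1, for every measurable $f\ge0$,
$$\mathbb E\big[m_if(t);\ \text{round } i \text{ is a discount round and sells a reserved product}\big]=\int_1^\infty\frac{f(t)}t\,b_i(t)\theta(t)\,dt, \tag{8}$$
where $t$ on the left is the list price of the product sold.

*Early sales.* Let $b=\sum_{i\le\tau}b_i$, and let $B$ be its value on $(r^*,\infty)$, so that $b\le B$. The price of a sale minus its credit equals its contribution, plus $m_it$ if the product is reserved with $t>r^*$. Such a product can be sold only in a discount round. By (8), the expected revenue minus credits is
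$$S_\tau+\int_{r^*}^\infty b(t)\theta(t)\,dt=B\,c(r^*).$$
On the other hand, $\bar c\,(u_i+v_j)$ equals the contribution of the sale, plus $m_i(t-s)$ if a reserved product is sold in a discount round. Since $s\ge1$ for such a product, (8) and Lemma 1 bound the expected sum of these quantities by
$$S_\tau+\int_1^\infty\Big(1-\frac1t\Big)b(t)\theta(t)\,dt\le B\big(c_1-(c_1-\bar c)\big)=B\bar c .$$
So the expected sum of the early variables is at most $B$, as required.

*Late sales.* Now let $b=\sum_{i>\tau}b_i$, and let $R$ be the expected late revenue. The expected sum of the late variables is $R/c_1$. All late rounds are discount rounds, so (8) gives
$$0\le S_T-S_\tau=R-\int_1^\infty b(t)\theta(t)\,dt .$$
Since $b$ is nondecreasing, its $\theta$-weighted average over $[1,r^*]$ is at most its $\theta$-weighted average over $[1,\infty)$. The expected late credits are therefore
$$\int_1^{r^*}b(t)\theta(t)\,dt\le\frac{c_1-c(r^*)}{c_1}\int_1^\infty b(t)\theta(t)\,dt\le R-c(r^*)\frac R{c_1}.$$
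This is the required inequality for late sales. □

**Lemma 4.** *If buyer $i$ names product $j$, then $\mathbb E[u_i+v_j+v'_j]\ge p_{ij}$.*

*Proof.* Fix the coins and all other labels, and take expectations over the label of $j$. Scale the prices so that $m_i=1$. Then $m_k\ge1$ for $k\le i$, and $1\le p_{ij}\le r^*$. Let $U$ and $z=p_{ij}-U\le r^*$ be as in Lemma 2(c). The ask of $j$ in round $i$ is at most $t_j$, so $j$ is sold by round $i$ whenever $t_j<z$.

If $z\ge1$, then (6) gives $\mathbb E[v'_j]\ge(z-1)c(z)/c(r^*)\ge z-1$. It remains to show that $\mathbb E[u_i+v_j]\ge w$, where
$$w=p_{ij}-\max(z-1,0)=U+\min(z,1).$$
Note that $w\ge1$, since $w$ equals $p_{ij}$ or $U+1$.

*Case 1: round $i$ is early.* By Lemma 2(a), $u_i\ge U/\bar c$. Any sale of $j$ by round $i$ is early, so (5) gives
$$\mathbb E[u_i+v_j]\ge\frac{U+\min(z,1)-1+\bar c}{\bar c}=1+\frac{w-1}{\bar c}\ge w .$$

For the other two cases, observe that $1/\bar c\ge\sigma/c_1$. Hence a cheap product sold by round $i$ has $v_j\ge\sigma t_j/c_1$, whether the sale is early or late.

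*Case 2: round $i$ is late, and buyer $i$ buys in the reference run.* In the actual run he buys at some price $p\ge1$ and ask $a$ with $p-a\ge U$. Thus
$$c_1u_i=\sigma(p-a)+(1-\sigma)p\ge\sigma U+1-\sigma .$$
Using (5), the identity $1-\sigma(1-\bar c)=c_1$, and Lemma 1(d), we get
$$\mathbb E[u_i+v_j]\ge\frac{\sigma U+1-\sigma+\sigma(\min(z,1)-1+\bar c)}{c_1}=1+\frac\sigma{c_1}(w-1)\ge w .$$

*Case 3: round $i$ is late, and buyer $i$ buys nothing in the reference run.* Here $U=0$, $z\ge1$ and $w=1$. Round $i$ is a discount round. By Lemma 2(c), $j$ is sold by round $i$ if it is cheap, and also if it is reserved with $s_j=1$.

Suppose first that some reserved label leads to an early sale of $j$. A cheap label has a lower ask in every round, so by Lemma 2(b) every cheap label leads to an early sale. Then (5) gives $\mathbb E[v_j]\ge\bar c/\bar c=1$.

Otherwise, every reserved label with $s_j=1$ leads to a late sale, with $v_j\ge\sigma/c_1$. By (5) and (7),
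$$\mathbb E[v_j]\ge\frac\sigma{c_1}\Big(\bar c+\frac{c_1-\bar c}{1-c_1}\Big)=\frac\sigma{c_1}\cdot\frac{c_1(1-\bar c)}{1-c_1}=1 .\qquad\square$$

**Theorem 1.** *If $g$ is concave and satisfies (3), then Algorithm 1 is $g$-competitive.*

*Proof.* Sum Lemma 4 over the sales of an optimal offline solution. Each buyer and each product occurs at most once, so $\mathbb E[\sum_iu_i+\sum_j(v_j+v'_j)]\ge\mathrm{OPT}$. Now apply Lemma 3. □

Some assumption on the shape of $g$ is needed here. Lowering $g$ to 1 on a very short interval $[1,1+\delta]$ hardly changes (3), yet ratio 1 is impossible for equal prices [10]. For arbitrary $g$, the method of [12], with no discounts, loses at most an additive 1.

**Theorem 2.** *If $g$ is nondecreasing and satisfies (1), then there is a $(g+1)$-competitive algorithm.*

*Proof.* Let $F(r)$ be the supremum in (1). The function
$$\frac{F(r)}r=\sup_{0<x\le1}\frac x{g(\max(1,xr))}$$
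is nonincreasing and lies between $c(r)$ and 1. After replacing $c$ by it, we may assume that $rc(r)$ is nondecreasing and that $\int_1^\infty c(r)\,dr/r\le1$.

Let $\Phi(t)=t/(g(t)+1)$ for $t\ge1$, and let $\Phi(t)=\max(0,\Phi(1)+t-1)$ for $t<1$. This function is nondecreasing. It is also 1-Lipschitz, since on $[1,\infty)$ the ratio $\Phi(t)/t$ is nonincreasing and at most 1. Using $c(t)\ge c_1/t$, we find
$$\begin{aligned}\int_0^\infty\frac{\Phi'(t)}t\,dt=\int_0^\infty\frac{\Phi(t)}{t^2}\,dt&=\ln(1+c_1)-\frac{c_1}{1+c_1}+\int_1^\infty\Big(c(t)-\frac{c(t)^2}{1+c(t)}\Big)\frac{dt}t\\&\le1+2\ln(1+c_1)-\frac{c_1}{1+c_1}-c_1\le1 .\end{aligned}$$
The last step is the inequality $2\ln x\le x-1/x$ at $x=1+c_1$.

Give each product an independent label $s=t$ with density $\Phi'(t)/t$, and withhold it with the remaining probability. Apply step 3 of Algorithm 1 with asks $m_it_j$. Split each sale price into the surplus $u_i$ and the ask $v_j$. With $m_i$ scaled to 1, Lemma 2 gives
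$$\mathbb E[u_i+v_j]\ge U+\Phi(z)\ge\Phi(p_{ij})\ge\frac{p_{ij}}{g(r^*)+1}$$
for any fixed labels of the other products. Summing over an optimal solution completes the proof. □

We next turn to divisible products and buyers with quotas, as considered for one product in [3]. Product $j$ has stock $L_j>0$, and buyer $i$ accepts a total amount of at most $d_i>0$, at unit prices $p_{ij}$.

**Corollary 1.** *For divisible products with arbitrary stocks and quotas, the ratios of Theorems 1 and 2 are attained by deterministic algorithms.*

*Proof.* We may assume that $d_i\le\sum_jL_j$. For each integer $K$, simulate the randomized algorithm with $\lfloor KL_j\rfloor$ copies of product $j$ and $\lfloor Kd_i\rfloor$ copies of buyer $i$. Let $x^K_{ij}$ be $1/K$ times the expected number of copies of $j$ sold to copies of $i$. These amounts are feasible.

When buyer $i$ arrives, pass to a further subsequence of values of $K$ along which $(x^K_{ij})_j$ converges, and sell the limit. For large $K$, the simulated input has the same $r^*$. Its optimum divided by $K$ tends to $\mathrm{OPT}$, by integrality of the bipartite matching polytope. So the guarantee passes to the limit. □

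## 3 Lower bound

In this section the algorithm may be randomized, may sell fractions, and may know that the lowest price is 1. All amounts are expected amounts, and they depend only on the buyers seen so far.

The adversary has two stages. The first is an initial part of the triangular instance of [10]. It makes the seller spend stock of products that the offline solution keeps. The second raises the price of these products, as in [3, 7], and may stop at any moment.

> **Algorithm 2: Adversary with parameters $1\le k\le n$ and $\rho>1$**
>
> Initially all $n$ products are *live*.
>
> **repeat** $n-k$ times: send a buyer who quotes 1 for every live product, and then remove one product from the live set.
>
> **for** $\ell=0,1,2,\dots$ **do**: for each of the $k$ live products, send a buyer who names only that product and quotes $\rho^\ell$.

If the input ends after step $\ell$ of the second stage, then $r^*=\rho^\ell$. Selling each removed product to the last buyer who named it, and each live product at the last price, shows that
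$$\mathrm{OPT}\ge n-k+k\rho^\ell. \tag{9}$$
Let $H_n$ denote the $n$-th harmonic number.

**Lemma 5.** *For every algorithm, the removals can be chosen so that the revenue $V$ from the removed products satisfies $V\le n-k-k(H_n-H_k)$.*

*Proof.* Choose each removal uniformly at random. Buyer $i$ receives at most one unit in total. Given the past, each product he names survives the first stage with probability $k/(n-i+1)$. So the average of $V$ is at most
$$\sum_{i=1}^{n-k}\Big(1-\frac k{n-i+1}\Big)=n-k-k(H_n-H_k).$$
Some sequence of removals gives at most the average. □

**Theorem 3.** *If $g$ is nondecreasing and a $g$-competitive algorithm exists, then (3) and (1) hold. In particular, a concave $g$ is attainable if and only if it satisfies (3).*

*Proof.* Choose the removals by Lemma 5. Let $x_\ell$ be the amount of the $k$ surviving products sold at price $\rho^\ell$, where $x_0$ includes the first stage. Then $\sum_\ell x_\ell\le k$. The revenue after step $\ell$ is $A_\ell=V+\sum_{h\le\ell}\rho^hx_h$. The weights $\pi_\ell=\rho^{-\ell}-\rho^{-\ell-1}$ satisfy $\sum_{\ell\ge h}\pi_\ell=\rho^{-h}$. Therefore
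$$\sum_\ell\pi_\ell A_\ell=V+\sum_\ell x_\ell\le n-k(H_n-H_k). \tag{10}$$

For $\rho^\ell\le r<\rho^{\ell+1}$, competitiveness and (9) give $A_\ell\ge c(r)(n-k+kr)/\rho$. Moreover, $\pi_\ell$ is the integral of $1/r^2$ over this interval. So the left side of (10) is at least $(n\bar c+kJ)/\rho$. Letting $\rho\to1$, we obtain
$$J+H_n-H_k\le(1-\bar c)\frac nk .$$
Since $J>0$, this forces $\bar c<1$. Taking $k=\lceil(1-\bar c)n\rceil$ and letting $n\to\infty$ gives (3).

For the known condition (1), take $n=k=1$. Revenue never decreases, so $A_\ell\ge\rho^{-1}\sup_{1\le x\le r}xc(x)$ whenever $r<\rho^{\ell+1}$. Substitute this in (10) and let $\rho\to1$. The last statement follows from Theorem 1. □

Finally, we show that fixing prices in advance cannot reach this bound. A *fixed-reserve algorithm* draws a reserve price for each product before the first buyer arrives. The reserves have a common marginal law, which may depend on $n$, and they may be correlated. The algorithm never sells a product below its reserve. It never turns away a buyer who quotes at least the reserve of an unsold product. Its choice among such products is arbitrary.

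**Theorem 4.** *If $g$ is nondecreasing and a fixed-reserve algorithm is $g$-competitive, then*
$$J+\int_1^\infty\ln\frac1{1-c(r)}\,\frac{dr}{r^2}\le1. \tag{11}$$
*In particular, $g$ satisfies (3) with strict inequality.*

*Proof.* Fix $n$, let $t$ have the law of a reserve, and put $G(r)=\mathbb E[\max(t,1);\ t\le r]$. By Fubini's theorem, $\int_1^\infty G(r)\,dr/r^2\le1$.

Fix $r>1$. Run Algorithm 2 with $\rho=r^{1/\ell}$ and the removals of Lemma 5, and stop after step $\ell$. A surviving product with $t>r$ is never sold. One with $t\le r$ is sold at a price of at most $\rho\max(t,1)$. Letting $\ell\to\infty$ and using (9), we get
$$c(r)(n-k+kr)\le n-k-k(H_n-H_k)+kG(r).$$
This holds for every $k$, and $G$ does not depend on $k$. We may therefore choose $k$ separately for each $r$. With $k(r)=\max\{1,\lceil(1-c(r))n\rceil\}$, the inequality gives
$$G(r)\ge(r-1)c(r)+H_n-H_{k(r)} .$$
Integrate against $dr/r^2$ and let $n\to\infty$. Fatou's lemma gives (11).

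The measure $dr/r^2$ is a probability measure on $[1,\infty)$, and $\ln\frac1{1-x}$ is strictly convex. The function $c$ is positive and tends to 0, so it is not constant almost everywhere. By Jensen's inequality, the integral in (11) is strictly larger than $\ln\frac1{1-\bar c}$. □

## 4 Conclusion

For concave guarantees, inequality (3) describes exactly what a seller of arbitrarily many products can promise without any knowledge of the prices. Random reserve prices are optimal when there is one product and when the price set is known. They fail to be optimal when both restrictions are removed, and one balance shared among the products closes the gap.

Three questions remain. For functions $g$ that are not concave, our bounds differ by an additive 1. Our lower bound lets the number of products grow, so the exact test for a fixed $n\ge2$ is open. Finally, Algorithm 1 uses exact expectations to choose its discount probabilities, and we do not know whether every function on the boundary of (3) can be attained in polynomial time.
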